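# Sharp Stability Bounds for Doubly-Dispersive Convolutions with Disc Supports or Two Channel Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted norm multiplicativity property (RNMP) bounds the output norm of a bilinear channel from below by $\alpha\|x\|\|y\|$. We study it for channels which disperse in both time and frequency, where the product is the twisted convolution on $\mathbb Z^2$ with a parameter $\theta$. If the output lies in a disc of area $S$, we show that $\log(1/\alpha)\le(\frac12\vartheta(1-\vartheta)+o(1))S$, where $\vartheta=\operatorname{dist}(\theta,\mathbb Z)$. The constant is optimal for every $\theta=1/n$. For inputs in discs of large areas $s\le f$, the worst case over $\theta$ is $\log(1/\alpha)\sim\frac12\sqrt{sf}$ in two regimes: for $s=f$, and in the limit of a large fixed ratio $f/s$. For sparse inputs with $3\le s\le f$ entries, we prove that the worst case has the exact order $\sqrt{sf}$, provided the channel is supported on two parallel lines, for example on two delays. All other locations are arbitrary. In particular, three-path channels have the worst-case constant $e^{-\Theta(\sqrt f)}$, whereas the loss for ordinary convolution is polynomial in $f$.

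## 1 Introduction

A receiver which samples the output of an unknown channel at a low rate needs a guarantee that channel and message do not almost cancel each other. Jung and Walk (2014) based their embedding theorem for bilinear signal sets on such a guarantee, the RNMP. Their channel model is a sparse superposition of time–frequency shifts. They verify the RNMP in the single-dispersive case, where the channel is an ordinary convolution. In this work we consider the doubly-dispersive case, which turns out to obey a different law.

For ordinary convolutions in two variables, the logarithmic loss in norm is at most proportional to the *diameter* of the output. With Doppler shifts it can be proportional to the *area*. The reason is topological: near cancellation produces a projection with a non-zero Chern number. We use the integrality of this number to determine the optimal constant. When the two inputs are restricted separately, the loss is governed by the geometric mean $\sqrt{sf}$ of their sizes. We prove this for inputs supported in discs, and for arbitrary sparse messages sent over sparse channels with two delays. For two completely arbitrary sparse supports the correct order remains open.

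**Outline of the Work:** We first state the problem and relate it to earlier results. In Section 2 we develop a maximum principle for exponentially weighted sequences. It yields the area bound in Theorem 1, whose optimality for $\theta=1/n$ is shown in Theorem 2. The consequences for the RNMP on discs are collected in Theorem 3. Section 3 is independent of this argument and proves the bound for sparse inputs in Theorem 4.

### 1.1 Problem Statement

For $p,k\in\mathbb Z^2$ let $p\wedge k=p_1k_2-p_2k_1$. The *twisted convolution* with parameter $\theta\in\mathbb R$ is
$$
(x\natural y)(k)=\sum_{p\in\mathbb Z^2}x(p)\,y(k-p)\,e^{i\pi\theta\,p\wedge k}.
$$
The unit impulses $W_p$ satisfy the Weyl relations $W_p\natural W_k=e^{i\pi\theta p\wedge k}W_{p+k}$. With $\|\cdot\|$ the $\ell_2$-norm, we ask for the best constant in
$$
\|x\natural y\|\ge\alpha\,\|x\|\,\|y\| \tag{1}
$$
under restrictions on the supports. The upper bound in the RNMP follows from Young's inequality as in the commutative case.

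**Doubly-Dispersive Channels:** Up to a choice of phases, $x\natural y$ is the spreading function of a cascade of two channels with spreading functions $x$ and $y$. If $y$ holds the Gabor coefficients of a message, then $x\natural y$ holds Gabor coefficients of the received signal. The norms in (1) are always those of the coefficient sequences. In the Weyl–Heisenberg model on $\mathbb C^N$ used by Jung and Walk (2014), zero-padded supports on a grid $d_1\mathbb Z\times d_2\mathbb Z$ give $\theta=\pm d_1d_2/N$. Every rational $\theta$ arises in this way, so the worst case over $\theta$ is the relevant one.

**Related Work:** For $\theta=0$, inequality (1) is Gelfond's inequality for products of polynomials (Gelfond, 1960). Its loss is exponential in the degree, and the sharp constant for one variable and the supremum norm is known (Boyd, 1994). Constants depending only on the sparsities were obtained by Jung and Walk (2014), and on torsion-free abelian groups by Walk, Jung and Pfander (2017).

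For $\theta\ne0$, finite lattice Gabor systems are linearly independent (Linnell, 1999) but can be very badly conditioned (Gröchenig, 2015). Twisted Toeplitz matrices have exponentially accurate pseudomodes (Trefethen and Chapman, 2004). A topological obstruction related to ours excludes exactly flat Chern bands for finite-range Hamiltonians (Chen et al., 2014), whereas Gaussian coefficients admit them (Kapit and Mueller, 2010). None of these results determines the constant in (1).

### 1.2 Two Inequalities for Sparse Polynomials

We use normalized measure on the circle $\mathbb T$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. Let $P\neq0$ be a trigonometric polynomial with at most $w$ terms, and let $\|P\|_1$ be the $\ell_1$-norm of its coefficients. The Turán–Nazarov inequality (Nazarov, 1994) gives
$$
|\{|P|\le\lambda\|P\|_1\}|\le C\lambda^{1/w}\qquad(0<\lambda\le1). \tag{2}
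$$
Hence the non-negative function $\Omega_P=\log(\|P\|_1/|P|)$ satisfies
$$
\int_{\mathbb T}e^{\Omega_P/(2w)}\le C,\qquad\|\Omega_P\|_{L^2}\le Cw. \tag{3}
$$
In Section 3 we also need the version for small exceptional sets (Nazarov, 2000):
$$
\|P\|_{L^2(\mathbb T)}\le Ce^{Cw|Z|}\,\|P\|_{L^2(\mathbb T\setminus Z)}\qquad\text{whenever }|Z|\le\tfrac12. \tag{4}
$$

## 2 Twisted Convolutions with Bounded Spread

From now on we also write $xy$ for $x\natural y$. The rapidly decreasing sequences form an algebra $\mathcal A$, the smooth noncommutative torus. It has the involution $x^*(p)=\overline{x(-p)}$ and the trace $\tau(x)=x(0)$, so that $\tau(x^*x)=\|x\|^2$. It acts on $\ell_2$ with $\|x\|_{\rm op}\le\|x\|_1$ and is closed under holomorphic functional calculus.

The determinant $\operatorname{Det}x=\exp\tau(\log|x|)$ is multiplicative, invariant under the involution, and satisfies $\operatorname{Det}x\le\tau(|x|)\le\|x\|$ (Fuglede and Kadison, 1952; Haagerup and Schultz, 2007). We put
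$$
\vartheta=\operatorname{dist}(\theta,\mathbb Z),\qquad D_S=\{p\in\mathbb Z^2:\pi|p|^2\le S\},\qquad\mathcal E(a)=\pi\sum_p|p|^2|a(p)|^2 .
$$

### 2.1 Almost Projections

We use one topological fact. For every projection $P\in\mathcal A$ there is an integer $m$, its Chern number up to sign, such that
$$
\tau(P)-m\theta\in\mathbb Z\qquad\text{and}\qquad|m|\le\mathcal E(P). \tag{5}
$$
The first statement is the trace formula on $K_0$ (Connes, 1980; Elliott, 1984). For the second see Dąbrowski, Landi and Luef (2015, Prop. 2.1).

We call $(b,m)\in(0,1)\times\mathbb Z$ a *label* if $b-m\theta\in\mathbb Z$. Every label has $m\ne0$. The next lemma extends (5) to elements which are close to a projection only in the mean. Its smoothing argument adapts the one of Schoen and Uhlenbeck (1983) for Sobolev maps on surfaces.

**Lemma 1.** *For $\eta\in(0,1)$ and $M\ge1$ there is $\delta\in(0,\frac12)$, independent of $\theta$, with the following property. Let $a\in\mathcal A$ satisfy $0\le a\le1$, $\rho:=\tau(a)\in(0,1)$ and*
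$$
\tau(a-a^2)\le\delta\rho(1-\rho),\qquad\mathcal E(a)\le M .
$$
*Then there is a label $(b,m)$ with $|b-\rho|\le\eta\rho(1-\rho)$ and $|m|\le(1+\eta)\mathcal E(a)$.*

*Proof.* For $0<v\le1$ let $(T_va)(p)=e^{-v|p|^2}a(p)$. This map is an average of modulations, which are trace-preserving $*$-automorphisms. Hence $0\le T_va\le1$. We have
$$
T_v(a^2)-(T_va)^2=\sum_{p,k\ne0}a(p)a(k)\big(e^{-v|p+k|^2}-e^{-v|p|^2-v|k|^2}\big)W_pW_k .
$$
Put $\omega(p)=\min(1,\sqrt v|p|)$. The modulus of the bracket is at most
$$
\min(1,2v|p||k|)\,e^{-v|p+k|^2/2}\le C\omega(p)\omega(k)\,e^{-v|p+k|^2/4},
$$
where we used $\big||p|-|k|\big|\le|p+k|$. Furthermore,
$$
2|a(p)a(k)|\,\omega(p)\omega(k)\le|a(p)|^2\frac{\omega(p)^3}{\omega(k)}+|a(k)|^2\frac{\omega(k)^3}{\omega(p)},\qquad
\sum_{k\ne0}\frac{e^{-v|p+k|^2/4}}{\omega(k)}\le\frac Cv .
$$
Together these estimates give
$$
\|T_v(a^2)-(T_va)^2\|_{\rm op}\le C\sum_{p\neq0}|p|^2|a(p)|^2\min\big(\sqrt v|p|,(\sqrt v|p|)^{-2}\big).
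$$
Let $v_0=\eta\rho(1-\rho)/(4M)$. Summed over $v=4^{-j}v_0$, $1\le j\le J$, the right side is at most $CM$. We fix one of these scales for which it is at most $CM/J$ and set $\tilde a=T_va$.

The coefficients of a positive element are bounded by its trace. Therefore $\|T_v(a-a^2)\|_{\rm op}\le C\tau(a-a^2)/v$, and
$$
\|\tilde a-\tilde a^2\|_{\rm op}\le CM/J+C4^JM\delta/\eta\le\eta/16
$$
if first $J$ is chosen large and then $\delta\le\eta/4$ small. The spectrum of $\tilde a$ thus lies within $\eta/8$ of $\{0,1\}$, and $P=1_{(1/2,1]}(\tilde a)$ belongs to $\mathcal A$.

On this spectrum the indicator function has Lipschitz constant at most $(1-\eta/4)^{-1}$. A Lipschitz function acts on self-adjoint elements with the same Lipschitz constant in the norm $\|\cdot\|$. Applying this to $\tilde a$ and its modulations and differentiating, we get
$$
\mathcal E(P)\le(1-\eta/4)^{-2}\mathcal E(\tilde a)\le(1+\eta)\mathcal E(a).
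$$
Finally,
$$
|\tau(P)-\rho|\le2\tau(\tilde a-\tilde a^2)=2\tau(a-a^2)+2(\|a\|^2-\|\tilde a\|^2)\le2\delta\rho(1-\rho)+2vM\le\eta\rho(1-\rho).
$$
Hence $b=\tau(P)$ lies in $(0,1)$, and (5) provides the label. ∎

### 2.2 Exponential Weights and a Maximum Principle

Call $x\ne0$ *admissible* if it decays faster than every exponential. For $z\in\mathbb C^2$ put $x_z(p)=e^{z\cdot p}x(p)$. Then $(xy)_z=x_zy_z$. We measure the singular values of $x$ by the capacity function
$$
G_x(\mu)=\tfrac12\,\tau\log(1+e^{2\mu}x^*x),\qquad\mu\in\mathbb R .
$$
Given $r\in\mathbb R^2$ and $\mu$, let
$$
w=e^\mu x_r,\qquad a=w^*w(1+w^*w)^{-1},\qquad a'=ww^*(1+ww^*)^{-1}.
$$
The elements $a$ and $a'$ have the same spectral distribution, and
$$
G_{x_r}'(\mu)=\tau(a),\qquad G_{x_r}''(\mu)=2\tau(a-a^2). \tag{6}
$$
Convexity under exponential weights is a familiar route to uncertainty principles (Escauriaza et al., 2008). We need the following quantitative form, where $(\partial_va)(p)=i(v\cdot p)a(p)$.

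**Lemma 2.** *Let $x$ be admissible, $v\in\mathbb R^2$, $\kappa\in\mathbb R$ and $g(\sigma)=G_{x_{r+\sigma v}}(\mu+\kappa\sigma)$. Then*
$$
g''(0)\ge\|\partial_va\|^2+\|\partial_va'\|^2 .
$$
*In particular, $G_{x_r}(\mu)$ is jointly convex in $(r,\mu)$.*

*Proof.* The family $w(\zeta)=e^{\mu+\kappa\zeta}x_{r+\zeta v}$ is holomorphic in $\zeta\in\mathbb C$. A change of $\operatorname{Im}\zeta$ only modulates $w$ and multiplies it by a phase. Hence $\frac12\tau\log(1+w^*w)=g(\operatorname{Re}\zeta)$. Put $A=(1+w^*w)^{-1}$ and $B=(1+ww^*)^{-1}$. Applying $4\partial_{\bar\zeta}\partial_\zeta$ gives
$$
g''=2\tau\big(A\dot w^*(1-wAw^*)\dot w\big)=2\|B^{1/2}\dot wA^{1/2}\|^2 .
$$
The columns $J=\binom1wA^{1/2}$ and $J'=\binom{-w^*}{1}B^{1/2}$ form a unitary $2\times2$ matrix. The projection $\Pi=JJ^*$ onto the graph of $w$ has the diagonal entries $1-a$ and $a'$.

Let $\dot\Pi$ be the derivative of $\Pi$ with respect to $\operatorname{Im}\zeta$. It is off-diagonal with respect to $(J,J')$, and $J'^*\dot\Pi J=iB^{1/2}\dot wA^{1/2}$. So the squared norms of its four entries add up to $g''$. Its diagonal entries are $-\partial_va$ and $\partial_va'$, which proves the claim. ∎

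**A Gauge for the Largest Singular Values:** Fix $\eta$ and $M$, and take $\delta$ from Lemma 1. Constants $K$ in this section depend only on $\eta$ and $M$. The function
$$
H(\mu)=\frac1{2\delta}\log(1+e^{2\delta\mu})
$$
satisfies $H''=2\delta H'(1-H')$. For admissible $x$ we define
$$
\Lambda(x)=\sup_{\mu\in\mathbb R}\big[H^{-1}(G_x(\mu))-\mu\big]. \tag{7}
$$
Thus $\Lambda(x)$ is the least $\lambda$ with $G_x(\mu-\lambda)\le H(\mu)$ for all $\mu$, and $\Lambda(e^\sigma x)=\Lambda(x)+\sigma$.

Let $\|x\|=1$. Jensen's inequality gives $G_x(\mu)\le\frac12\log(1+e^{2\mu})\le H(\mu)$. If $x$ has at most $N$ entries, then $\|x\|_{\rm op}^2\le N$, and concavity of the logarithm gives $G_x(0)\ge1/(4N)$. Since $H(\mu)\le e^{2\delta\mu}/(2\delta)$, we obtain by scaling
$$
\log\|x\|-K\log(2N)\le\Lambda(x)\le\log\|x\|. \tag{8}
$$
The upper bound holds for all admissible $x$. By Lemma 2 the function $r\mapsto\Lambda(x_r)$ has a convex epigraph, so it is convex and continuous.

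For $t>0$ we abbreviate $t^+=\frac{1+\eta}{1-\eta}\,t$.

**Lemma 3.** *Let $x^i$ be one or two admissible sequences, let $t>0$, and suppose that*
$$
\sum_i\Lambda(x^i_r)-\frac{|r|^2}{2\pi t^+}
$$
*attains its maximum at $r=r_0$. Then there are $\rho_i\in(0,1]$ such that*
$$
G_{x^i_{r_0}}(\mu)\ge\rho_i\big(\mu+\Lambda(x^i_{r_0})\big)\qquad\text{for all }\mu, \tag{9}
$$
*and each index can be assigned one of two types:*

*(A) $\rho_i\ge\min(1,Mt)$;*

*(B) there is a label $(b_i,m_i)$ with $b_i\le(1+\eta)\rho_i$.*

*The indices of type (B) satisfy $\sum|m_i|/b_i\le1/t$.*

For finitely supported sequences the maximum always exists, by (8).

*Proof.* Consider one sequence $x=x^i$ and write $G=G_{x_{r_0}}$, $\Lambda_0=\Lambda(x_{r_0})$. We will construct numbers $\rho\in(0,1]$ and $E\ge0$ and a smooth function $\lambda(r)\le\Lambda(x_r)$ near $r_0$ with
$$
\lambda(r_0)=\Lambda_0,\qquad\Delta\lambda(r_0)\ge\frac{2E}{\pi\rho}. \tag{10}
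$$
The bracket in (7), formed for $x_{r_0}$, tends to $-\infty$ as $\mu\to-\infty$ and to $\log\operatorname{Det}x_{r_0}$ as $\mu\to\infty$. If the supremum is not attained, then $\Lambda_0=\log\operatorname{Det}x_{r_0}$, and (9) holds with $\rho=1$. In this case we take $E=0$ and let $\lambda$ be a supporting affine function.

Otherwise the inequality $G(\mu)\le H(\mu+\Lambda_0)$ is an equality at some $\mu_0$. There the two sides have the same slope $\rho\in(0,1)$, and $G''\le H''$. By (6), both $a$ and $a'$ satisfy
$$
\tau(a)=\rho,\qquad\tau(a-a^2)\le\delta\rho(1-\rho).
$$
The tangent of the convex function $G$ at $\mu_0$ gives (9), because $H(\sigma)\ge\max(0,\sigma)\ge\rho\sigma$.

Put $E=\min(\mathcal E(a),\mathcal E(a'))$ and define $\lambda$ implicitly by
$$
G_{x_r}\big(\mu_0+\Lambda_0-\lambda(r)\big)=H(\mu_0+\Lambda_0).
$$
Then $\lambda(r_0)=\Lambda_0$, and $\lambda(r)\le\Lambda(x_r)$ by (7). Differentiate this equation twice in a coordinate direction $v$. At $r_0$, the second derivative of $\lambda$ multiplied by $\rho$ equals $g''(0)$ from Lemma 2, with $\kappa=-v\cdot\nabla\lambda(r_0)$. Summing over both directions proves (10).

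Now $\sum_i\lambda_i(r)-|r|^2/(2\pi t^+)$ has a local maximum at $r_0$. Its Laplacian there is not positive, so
$$
\sum_iE_i/\rho_i\le1/t^+ .
$$
If $\rho_i=1$ or $E_i>M$, the index is therefore of type (A). For each remaining index, Lemma 1 gives a label with $|b_i-\rho_i|\le\eta\rho_i$ and $|m_i|\le(1+\eta)E_i$. The bound on $\sum|m_i|/b_i$ follows from the definition of $t^+$. ∎

### 2.3 The Twisted Gelfond Inequality

We apply the maximum principle to both factors at once. It finds a weight for which the large singular subspaces of $x$ and $y$ have total dimension greater than one, so that they must overlap.

**Theorem 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $\theta\in\mathbb R$ and $S\ge2$, and let $x,y$ be finitely supported with $\operatorname{supp}(x\natural y)\subseteq D_S$. Then*
$$
\|x\natural y\|\ge c_\varepsilon\exp\Big(-\big(\tfrac12\vartheta(1-\vartheta)+\varepsilon\big)S\Big)\,\|x\|\,\|y\| .
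$$

*Proof.* Let $\varepsilon\le1/10$ and $\|x\|=\|y\|=1$. Each vertex of the sum of the convex hulls of the two supports has a unique representation, so it lies in the support of $xy$. Hence $x$ and $y$ have at most $|D_S|\le CS$ entries. We apply Lemma 3 to the pair $x,y$ with
$$
\eta=\varepsilon/4,\qquad M=1/\varepsilon,\qquad t=\vartheta(1-\vartheta)+\varepsilon,
$$
and claim that
$$
\rho_1+\rho_2\ge1+\varepsilon/2. \tag{11}
$$
Type (A) means $\rho_i=1$, and type (B) implies $\rho_i\ge t/(1+\eta)\ge\varepsilon/2$. So only the case of two indices of type (B) needs an argument. In this case $\vartheta>0$.

Every label satisfies $b\le|m|\vartheta$ or $b=1-|m|\vartheta$. The first alternative gives $|m|/b\ge1/\vartheta$, and both give $|m|/b\ge1/(1-\vartheta)$. Since $1/t<1/\vartheta+1/(1-\vartheta)$, both of our labels obey the second alternative. Lemma 3 then yields $1/b_1+1/b_2\le2+\vartheta/t$. Using $2t-\vartheta\ge2\varepsilon$ and $2t+\vartheta\le2$, we get
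$$
b_1+b_2\ge\frac{4t}{2t+\vartheta}\ge1+\varepsilon .
$$
This implies (11).

Put $X=e^{-\Lambda(x_{r_0})}x_{r_0}$ and $Y=e^{-\Lambda(y_{r_0})}y_{r_0}$. By (8) their operator norms are at most $\beta=S^K$. We take determinants in
$$
(1+e^{2\mu}X^*X)(1+e^{2\mu}YY^*)=1+e^{2\mu}(X^*X+YY^*)+e^{4\mu}X^*(XY)Y^* .
$$
For $\mu\ge0$, inequalities (9) and (11) give
$$
e^{(2+\varepsilon)\mu}\le3\beta^2e^{2\mu}+\beta^2e^{4\mu}\|XY\| .
$$
The choice $e^{\varepsilon\mu}=4\beta^2$ shows that $\|XY\|\ge e^{-2\mu}\ge S^{-K}$, with a larger $K$.

It remains to remove the weight. Let $\pi R^2=S$. Comparing the maximum in Lemma 3 with the value at $r=0$ and using (8), we obtain
$$
\log\|xy\|+R|r_0|\ge\log\|x_{r_0}y_{r_0}\|\ge\Lambda(x_{r_0})+\Lambda(y_{r_0})-K\log S\ge\frac{|r_0|^2}{2\pi t^+}-K\log S .
$$
Hence $\log\|xy\|\ge-t^+S/2-K\log S$. Since $t^+\le\vartheta(1-\vartheta)+\frac32\varepsilon$, the theorem follows. ∎

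### 2.4 Almost Annihilating Pairs

There are Gaussian sequences whose twisted convolution vanishes exactly. They underlie the flat band of Kapit and Mueller (2010). Truncation alone does not reach the constant of Theorem 1. We therefore correct the truncated sequence until the low-order coefficients of its matrix determinant vanish, and take its adjugate as the second factor.

**Theorem 2.** *Fix an integer $n\ge2$ and let $\theta=1/n$. As $s\to\infty$, there are non-zero $x$ supported in $D_s$ and $y$ supported in $D_{(n-1)^2s}$ with*
$$
\|x\natural y\|\le\exp\Big(-\big(\tfrac{n-1}2-o(1)\big)s\Big)\|x\|\,\|y\| .
$$
*The output lies in $D_{n^2s}$, so the constant $\frac12\vartheta(1-\vartheta)$ in Theorem 1 is optimal for $\theta=1/n$.*

*Proof.* Constants in this proof may depend on $n$ and on the parameter $\varepsilon$ chosen in Step 4.

*Step 1: Determinant and adjugate.* Let $w_p$ be the $n\times n$ Weyl matrices, with $w_pw_k=e^{i\pi p\wedge k/n}w_{p+k}$. They are scalar for $p\in n\mathbb Z^2$ and traceless otherwise. The map
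$$
x\mapsto\hat x(z)=\sum_px(p)z^pw_p,\qquad z\in\mathbb T^2,
$$
is an injective $*$-homomorphism with $\tau(x)=\frac1n\int\operatorname{tr}\hat x$. The matrix $\operatorname{tr}(\hat x)I$ is the image of $n$ times the restriction of $x$ to $n\mathbb Z^2$.

Determinant and adjugate are homogeneous polynomials in a matrix and the traces of its powers. Hence
$$
\det\hat x(z)=\sum_kd_k(x)z^{nk},\qquad\operatorname{adj}\hat x=\widehat{A(x)},
$$
where $d_k$ and $A$ are continuous polynomial maps on $\ell_1$. The sequence $A(x)$ is supported in the $(n-1)$-fold sumset of $\operatorname{supp}x$, and
$$
\|x\natural A(x)\|^2=\sum_k|d_k(x)|^2. \tag{12}
$$

*Step 2: The Gaussian.* Let $t_0=1-1/n$, $\chi(p)=(-1)^{p_1+p_2+p_1p_2}$ and
$$
\gamma(p)=\chi(p)e^{-\pi t_0|p|^2/2},\qquad\gamma'(p)=e^{-\pi|p|^2/(2n)} .
$$
The identity of Perelomov (1971) states that
$$
\sum_p\chi(p)\,e^{-\pi|p|^2/2+\zeta(p_1-ip_2)}=0\qquad\text{for all }\zeta\in\mathbb C .
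$$
With $\zeta=\pi(k_1+ik_2)/n$ it gives $(\gamma\natural\gamma')(k)=0$. Thus $\det\hat\gamma$ vanishes on an open set, and by analyticity everywhere.

On the other hand, $A(\gamma)\ne0$. To see this, apply Lemma 3 to $\gamma$ with $M=1$, $t=1-\frac3{2n}$ and $\eta$ so small that $t^+<t_0$ and $t/(1+\eta)>1-2/n$. The maximum exists because $\Lambda(\gamma_r)\le|r|^2/(2\pi t_0)+C$. Both types give $\rho>1-2/n$. If $A(\gamma)$ were zero, then so would be $A(\gamma_{r_0})=A(\gamma)_{r_0}$. The matrices $\hat\gamma_{r_0}(z)$ would have rank at most $n-2$, so that $G_{\gamma_{r_0}}(\mu)\le(1-2/n)\mu+C$ for $\mu\geq0$. This contradicts (9).

*Step 3: Translation invariance.* For a bounded sequence $\xi$ put $F(\xi)=d_0(\xi\odot\gamma)$ and $S_k\xi=\xi(\cdot+k)$, where $\odot$ is the pointwise product. From $\chi(p-k)=\chi(p)\chi(k)e^{-i\pi k\wedge p}$ one obtains
$$
\big(W_k\natural(S_k\xi\odot\gamma)\big)(p)=\gamma(k)\,e^{\pi t_0(k\cdot p-i\,k\wedge p)}\,\xi(p)\gamma(p).
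$$
Apply $d_k$ to both sides. The left side gives $\det(w_k)F(S_k\xi)$. On the right the exponential is a character in $p$, so we get $\gamma(k)^ne^{\pi nt_0|k|^2}d_k(\xi\odot\gamma)$. Therefore
$$
|d_k(\xi\odot\gamma)|=e^{-\pi(n-1)|k|^2/2}\,|F(S_k\xi)|. \tag{13}
$$
By Step 2, $F$ vanishes at the constant sequence $\mathbf 1$. By Jacobi's formula its derivative there is $\xi\mapsto\sum_p\kappa(p)\xi(p)$, where
$$
\kappa(p)=n\,A(\gamma)(-p)\,\gamma(p).
$$
The sequence $\kappa$ is non-zero and has Gaussian decay.

*Step 4: Correction of the truncation.* Fix $\varepsilon\in(0,1)$ and put $\pi R^2=s$, $D=D_s$ and $D'=D_{(1-\varepsilon)^2s}$. Define two maps from $\ell_2(D)$ to $\ell_2(D')$ by
$$
\Phi(\zeta)_k=F\big(S_k(1_D+\zeta)\big),\qquad(T\zeta)_k=\sum_p\kappa(p-k)\zeta(p).
$$
For $k\in D'$, the sequence $S_k(1_D+\zeta)\odot\gamma$ has $\ell_1$-distance at most $C(\|\zeta\|+e^{-cR^2})$ from $\gamma$. Hence, for $\|\zeta\|\le1$,
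$$
\|\Phi(0)\|\le CRe^{-cR^2},\qquad\|\Phi'(\zeta)-T\|\le CR\big(\|\zeta\|+e^{-cR^2}\big). \tag{14}
$$
For $u\in\ell_2(D')$, the vector $T^*u$ is the restriction to $D$ of the ordinary convolution $\bar\kappa*u$. The Fourier series of $\bar\kappa$ is bounded away from zero on a fixed square in $\mathbb T^2$. Applying (2) in each variable to the Fourier series of $u$ gives $\|\bar\kappa*u\|\ge e^{-CR}\|u\|$. The part outside $D$ has norm at most $Ce^{-cR^2}\|u\|$. For large $R$, the map $T$ therefore has a right inverse $T^\dagger$ of norm at most $e^{CR}$.

By (14), the map $u\mapsto u-\Phi(T^\dagger u)$ is a contraction of the ball $\|u\|\le e^{-cR^2/2}$ into itself when $R$ is large. Its fixed point gives $\zeta=T^\dagger u$ with $\Phi(\zeta)=0$ and $\|\zeta\|\to0$.

Set $x=(1_D+\zeta)\odot\gamma$ and $y=A(x)$. They have the required supports, and their norms tend to $\|\gamma\|$ and $\|A(\gamma)\|>0$. By (12) and (13),
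$$
\|x\natural y\|^2\le C\sum_{k\notin D'}e^{-\pi(n-1)|k|^2}\le Cs\,e^{-(n-1)(1-\varepsilon)^2s}.
$$
Since $\varepsilon$ was arbitrary, the proof is complete. ∎

### 2.5 The RNMP on Discs

Let $\alpha_\circ(s,f)$ be the largest constant for which (1) holds for all $\theta$, all $x$ supported in $D_s$ and all $y$ supported in $D_f$. Asymptotically, these discs contain $s$ and $f$ lattice points.

**Theorem 3.** *The constant $\alpha_\circ$ has the following properties.*

*(i) $\alpha_\circ(s,s)=e^{-(1/2+o(1))s}$ as $s\to\infty$.*

*(ii) For every $\varepsilon>0$ there is $s_0$ such that, for $s_0\le s\le f$,*
$$
\alpha_\circ(s,f)\ge e^{-(1+\varepsilon)\sqrt{sf}},\qquad\text{and}\qquad\alpha_\circ(s,f)\ge e^{-(1/2+\varepsilon)\sqrt{sf}}\quad\text{if also }f\ge s_0s .
$$

*(iii) For fixed $\kappa\ge1$ and $s\to\infty$, $\ \alpha_\circ(s,\kappa^2s)\le e^{-(\lfloor\kappa\rfloor/2-o(1))s}$.*

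Parts (ii) and (iii) determine the constant $\frac12$ in front of $\sqrt{sf}$ when first $s$ and then the ratio $f/s$ tend to infinity.

*Proof.* Part (iii) is Theorem 2 with $n=\lfloor\kappa\rfloor+1$. Part (i) follows from (iii) and Theorem 1 with $S=4s$, since $\vartheta(1-\vartheta)\le\frac14$.

For (ii), fix a small $\eta$ and put $M=1/\eta$. Let $\|x\|=\|y\|=1$, $\|xy\|=e^{-h}$ and $\pi R^2=f$. Apply Lemma 3 to $y$ alone, with some $t>0$. The function $\sigma\mapsto G_{y_{\sigma r_0}}(\mu-\sigma R|r_0|)$ is convex and bounded above on $[0,\infty)$, so it does not increase. With (8) and (9) this gives, for all $\mu$,
$$
G_y(\mu)\ge\rho\Big(\mu-R|r_0|+\frac{|r_0|^2}{2\pi t^+}+\Lambda(y)\Big)\ge\rho\Big(\mu-\frac{t^+f}2-K\log f\Big). \tag{15}
$$
The same argument applies to $x$ with $t=1$. Type (B) is then impossible, so the slope equals one. Letting $\mu\to\infty$ yields
$$
\log\operatorname{Det}x\ge-\frac{1+\eta}{1-\eta}\cdot\frac s2-K\log s. \tag{16}
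$$
The two estimates are linked by
$$
(\operatorname{Det}x)^2e^{2G_y(h)}=\operatorname{Det}\big(xx^*+e^{2h}(xy)(xy)^*\big)\le\|x\|^2+e^{2h}\|xy\|^2=2 .
$$
Put $\nu=\sqrt{s/f}$. If $s$ is large in terms of $\eta$, then (15) and (16) imply
$$
h\le\Big[\frac{1+C\eta}2\Big(\frac t\nu+\frac\nu\rho\Big)+\eta\Big]\sqrt{sf}, \tag{17}
$$
where $\rho$ is the slope obtained for $y$ and $t$. For $t=\nu$ both types give $\rho\ge\nu/(1+\eta)$. This proves the first bound.

Now let $\nu\le\eta^2/4$. The second bound follows from (17) if $t=\eta\nu$ gives $\rho\ge\nu/(1+\eta)$, or if $t=\nu$ gives $\rho\ge\nu/(2\eta)$. Suppose that both fail. Then both choices lead to type (B), with labels satisfying
$$
b<\nu,\quad|m|\le\frac b{\eta\nu}<\frac1\eta\qquad\text{and}\qquad b'<\frac\nu\eta,\quad|m'|\le\frac{b'}\nu<\frac1\eta .
$$
The number $mb'-m'b$ is an integer of modulus less than $\nu/\eta^2+\nu/\eta<1$. So it vanishes, and $\nu\le b'/|m'|=b/|m|<\nu$. This contradiction completes the proof. ∎

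## 3 Sparse Twisted Convolutions and Stability

We now turn to bounds which depend only on the numbers $s$ and $f$ of non-zero entries. A positive constant always exists. To see this, normalize the largest entries of $x$ and $y$ to modulus one, and put $\epsilon_0=1$ and $\epsilon_{i+1}=\epsilon_i^2/(2s)$. For some $i\le s+f$, no entry has modulus in $[\epsilon_{i+1},\epsilon_i)$. In each sequence take the lexicographically last entry of modulus at least $\epsilon_i$. At the sum of these two positions, $x\natural y$ has modulus at least $\epsilon_i^2-s\epsilon_{i+1}=\epsilon_i^2/2$.

This constant is doubly exponentially small. For $\theta=0$, a much better one follows from (2) after mapping the supports to $\mathbb Z$: the Fourier series of $x$ is at least $(Cf)^{-s}\|x\|$ outside a set of measure $1/(2f)$, and that set carries at most half of the energy of $y$. So for fixed $s$ the commutative loss is polynomial in $f$. With Doppler shifts this already fails for three paths.

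### 3.1 The RNMP for Channels with Two Delays

**Theorem 4.** *There are absolute constants $C,c>0$ such that the following holds for all integers $3\le s\le f$.*

*(i) Let $\theta\in\mathbb R$. Let $x$ be $s$-sparse and supported on two parallel lines, and let $y$ be any $f$-sparse sequence. Then*
$$
\|x\natural y\|\ge e^{-C\sqrt{sf}}\,\|x\|\,\|y\| .
$$

*(ii) For some $\theta=1/n$ there are non-zero sequences of this kind with $\|x\natural y\|\le Ce^{-c\sqrt{sf}}\|x\|\|y\|$.*

The direction and the distance of the lines are arbitrary, as are the positions on them. In particular, the theorem covers every channel with three paths.

The idea for (i) is that a small output forces the rows of $y$ to satisfy a first-order recursion approximately. Along this recursion their geometric means are almost monotone, so the rows cannot decay in both directions.

*Proof.* Put $U=W_{(1,0)}$, $V=W_{(0,1)}$ and $q=e^{2\pi i\theta}$, so that $UV=qVU$.

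*Reduction for (i).* We may assume that the lines have a rational direction, since otherwise $x$ has at most two entries. The group $SL_2(\mathbb Z)$ preserves $\natural$, and multiplication by $W_p$ is an isometry. So we may take $x=g(U)+V^d\tilde g(U)$ with $d\ge1$ and write $y=\sum_jV^jy_j(U)$. The $j$th row of $xy$ is the trigonometric polynomial
$$
g(q^ju)\,y_j(u)+\tilde g(q^{j-d}u)\,y_{j-d}(u),\qquad u\in\mathbb T .
$$
The residue classes of $j$ modulo $d$ do not interact, so it suffices to treat one of them. After renumbering the rows, reversing their order if necessary, and scaling, the output rows are
$$
e_j=P_jy_j+Q_jy_{j-1},\qquad P_j(u)=P(\omega_ju),\quad Q_j(u)=Q(\omega_ju),\quad|\omega_j|=1 .
$$
Here $P$ and $Q$ have at most $s$ terms, $\|P\|_1\le\|Q\|_1=1$, and $\|y_0\|=\max_j\|y_j\|=1$. Row $y_j$ has $w_j$ terms, with $\sum_jw_j\le f$.

Let $h=K\sqrt{sf}$. We show that the assumption
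$$
|e_j(u)|\le e^{-4h}\qquad\text{for all }j\text{ and }u \tag{18}
$$
is contradictory when $K$ is a large absolute constant. This proves (i), because $|e_j|\le\sqrt{sf}\,\|xy\|$, $\|x\|\le2$ and $\|y\|\le\sqrt f$. The constants $C$ below do not depend on $K$.

*Step 1: A large row with few terms.* Let $1\le l\le m$ and suppose $w_j\le4f/m$. Put $\Pi=Q_{j+1}\cdots Q_{j+l}$. Iterating (18) gives
$$
|\Pi y_j|\le|y_{j+l}|+le^{-4h}.
$$
By (3) and Hölder's inequality, $\int|\Pi|^{-1/(2sm)}\le C$. With $X_m=f/(sm^2)$, it follows that $|\Pi|\ge(C(2+X_m))^{-2sm}$ outside a set $Z$ of measure at most $1/(2+X_m)$. Since $w_j|Z|\le4sm$, inequality (4) yields
$$
\|\Pi y_j\|\ge e^{-Csm\log(2+X_m)}\|y_j\|. \tag{19}
$$
Choose $I\ge1$ with $2^{I-1}\le\sqrt{f/s}<2^I$. Put $j_0=0$, and for $1\le i\le I$ pick $j_i\in[2^{i-1},2^i)$ with $w_{j_i}\le2^{1-i}f$. We pass from $j_{i-1}$ to $j_i$ by (19) with $m=2^i$. The total loss in the exponent is
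$$
C\sum_{i=1}^Is2^i\log\Big(2+\frac f{s4^i}\Big)\le C\sqrt{sf}.
$$
The additive errors sum to at most $2^Ie^{-4h}$ and are negligible for large $K$. The index $j_*=j_I$ therefore satisfies
$$
\|y_{j_*}\|\ge e^{-C\sqrt{sf}},\qquad w_{j_*}\le2\sqrt{sf}. \tag{20}
$$
Moreover $\|Q_1y_0\|\le\|P\|_1+e^{-4h}$. So (19) with $j=0$ and $l=m=1$ shows that $\|P\|_1\ge e^{-h/2}$.

*Step 2: Truncated logarithms.* Define
$$
\ell_j=\log\max(|y_j|,e^{-h}),\qquad\bar\ell_j=\int_{\mathbb T}\ell_j .
$$
Truncation is a contraction, so (3) gives $\|\ell_j-\bar\ell_j\|_{L^2}\le Cw_j$. By (3) and (20), $\bar\ell_{j_*}\ge-C\sqrt{sf}$.

Let $E$ be the set where both $|P|$ and $|Q|$ are at least $e^{-h}$. By (2),
$$
1-|E|\le Ce^{-h/(2s)}\le C(s/h)^2\le\tfrac12 .
$$
Let $\phi=\log|Q/P|$, and let $\bar\phi$ be its mean over $E$. Then $\|\phi-\bar\phi\|_{L^2}\le Cs$ by (3). We write $\phi_j(u)=\phi(\omega_ju)$ and $E_j=\omega_j^{-1}E$. The mean of $\phi_j$ over $E_j$ equals $\bar\phi$ for every $j$.

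Let $Z_j$ be the set where $\min(|y_j|,|y_{j-1}|)<e^{-h}$. On $E_j\setminus Z_j$, the numbers $|P_jy_j|$ and $|Q_jy_{j-1}|$ are at least $e^{-2h}$ and differ by at most $e^{-4h}$. Hence
$$
|\ell_j-\ell_{j-1}-\phi_j|\le e^{-2h}\qquad\text{on }E_j\setminus Z_j. \tag{21}
$$
On all of $E_j$ we have $|y_j|\le e^{\phi_j}|y_{j-1}|+e^{-3h}$ and $|y_{j-1}|\le e^{-\phi_j}|y_j|+e^{-3h}$. Therefore
$$
\min(0,\phi_j)-e^{-2h}\le\ell_j-\ell_{j-1}\le\max(0,\phi_j)+e^{-2h}\qquad\text{on }E_j. \tag{22}
$$

*Step 3: Almost monotonicity.* Suppose first that $\bar\phi\ge0$. By (21) and (22),
$$
\ell_j-\ell_{j-1}\ge(\phi_j-\bar\phi)-1_{Z_j}|\phi_j-\bar\phi|-e^{-2h}\qquad\text{on }E_j .
$$
Integrate over $E_j$. By Cauchy–Schwarz, the integral of the left side differs from $|E|(\bar\ell_j-\bar\ell_{j-1})$ by at most $C(w_j+w_{j-1})(1-|E|)^{1/2}$. We obtain
$$
\bar\ell_j-\bar\ell_{j-1}\ge-Cs|Z_j|^{1/2}-\frac{Cs(w_j+w_{j-1})}h-2e^{-2h}. \tag{23}
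$$
Let $J$ be the maximal interval of indices around $j_*$ on which $\|y_j\|_1\ge e^{-h/2}$. It has at most $f$ elements. If $j$ and $j-1$ both lie in $J$, then (2) gives $|Z_j|^{1/2}\le C(w_j+w_{j-1})/h$. For the single step which leaves $J$ we use $|Z_j|\le1$.

Let $j'$ be the first index to the right of $J$. Summing (23) over $j_*<j\le j'$ gives
$$
\bar\ell_{j'}\ge\bar\ell_{j_*}-C\big(sf/h+s+fe^{-2h}\big)\ge-C\sqrt{sf}.
$$
But $\|y_{j'}\|_1<e^{-h/2}$ implies $\bar\ell_{j'}\le-h/2$, a contradiction for large $K$. If $\bar\phi<0$, the same argument gives (23) for $\bar\ell_{j-1}-\bar\ell_j$, and we move to the left of $J$ instead. This proves (i).

*Proof of (ii).* The case $f=3$ is absorbed by the constant $C$. For $f\ge4$ put $k=\max(1,\lfloor s/4\rfloor)$, $n=\lfloor\sqrt{f/k}\rfloor\ge2$ and $\theta=1/n$. Define
$$
T=V(1-U)^k,\qquad x=1-T,\qquad y=\sum_{j=0}^{n-1}T^j .
$$
The commutation rule gives $T^j=V^j\prod_{i=0}^{j-1}(1-q^iU)^k$. Thus $x$ has $k+2\le s$ entries on two lines, and $y$ has at most $kn^2\le f$ entries. Since $q$ is a primitive $n$th root of unity,
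$$
xy=1-T^n=1-V^n(1-U^n)^k,\qquad\text{so that}\quad\|xy\|=\|x\| .
$$
Take $j=\lceil n/3\rceil<n$. For a suitable $u\in\mathbb T$, all points $q^iu$ with $0\le i<j$ lie within the angle $\pi/3$ of $-1$, so $|1-q^iu|\ge\sqrt3$. Consequently
$$
\|y\|\ge\|T^j\|\ge\frac{3^{jk/2}}{\sqrt{jk+1}} .
$$
As $jk\ge\sqrt{kf}/6\ge\sqrt{sf}/17$, the claim follows. ∎

**Final Remarks on General Supports:** By Theorem 4(ii), no RNMP constant for sparse twisted convolutions which is uniform in $\theta$ and in the locations can exceed $Ce^{-c\sqrt{sf}}$. We have matched this order for channels on two parallel lines, and obtained the same order for discs with a fixed ratio of areas. We have not proved it for two arbitrary sparse supports, where only the doubly exponential bound above is available to us. It also remains open whether the constant in Theorem 1 is optimal for the remaining values of $\vartheta$, and whether the constant $\frac12$ in Theorem 3 is valid for all ratios $f/s$.
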